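# On the integrality gap of irreducible cutting and skiving stock instances

Claude

*Autonomous unpublished manuscript*

### A stretched exponential bound for the divisible case

**Abstract.** We study the additive integrality gap of the cutting stock problem and the skiving stock problem in the divisible case, where bins have size 1 and all item sizes are unit fractions. Deleting an exactly filled bin never decreases the gap, so the decisive instances are those in which no bin can be filled exactly. We prove that such an instance of sufficiently large total size $K$ can be split into bins with any prescribed loads, each at least $3/4$ and summing to $K$, with total error at most $\exp(-c\sqrt K\ln K)$. Hence both of its gaps are below $1+\exp(-c\sqrt K\ln K)$, and both integer rounding properties hold unless $K$ is that close to an integer. Conversely, we construct irreducible instances of arbitrarily large size with gap at least $1+\exp(-CK\ln K)$. Applied to a single bin, our theorem improves Korsky's bound $\exp(-c\sqrt{K\ln K})$ for a problem of Erdős and Graham. Finally, for general divisible instances we show that deciding either rounding property is NP-complete, even if $K=2$ and the denominators and quantities are given in unary.

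**Keywords** Cutting stock problem · Skiving stock problem · Additive integrality gap · Divisible case · Unit fractions

**Mathematics Subject Classification** 90C10 · 90C27 · 11D68

## 1 General introduction

An *instance* $E=(m,l,L,b)$ consists of a bin size $L$ and $m$ item types, where type $i$ has size $l_i$ and occurs $b_i$ times. Two classical problems are posed on these data:

- *Cutting stock problem (CSP)*: pack all items into as few bins as possible, each with load at most $L$.
- *Skiving stock problem (SSP)*: form as many disjoint bins as possible, each with load at least $L$.

Their standard integer programs, due to Gilmore and Gomory (1961) and Zak (2003), have very tight linear relaxations in practice. One setting where this tightness can be proved is the *divisible case*, in which every $l_i$ divides $L$. Here Martinovic (2022) obtained the bound $4/3$ for the difference between the integer and the fractional optimum. He did so by passing to *irreducible* instances, in which no items can be merged without leaving the divisible case.

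This reduction raises a structural question. Can a large irreducible instance be almost as hard to pack as the small known examples, or does irreducibility force nearly perfect packings? We show that it forces them, with a precision beyond every power of the number of bins.

## 2 The additive integrality gap: preliminaries and literature review

Vectors $a\in\mathbb Z_+^m$ are called *patterns*. The optimal values of the two problems are

$$
\begin{aligned}
z^{CSP}(E)&=\min\Big\{\sum_{l^\top a\le L}x_a:\ \sum_{l^\top a\le L}x_a\,a\ge b,\ x_a\in\mathbb Z_+\Big\},\\
z^{SSP}(E)&=\max\Big\{\sum_{l^\top a\ge L}x_a:\ \sum_{l^\top a\ge L}x_a\,a\le b,\ x_a\in\mathbb Z_+\Big\}.
\end{aligned}
$$

The subscript $LP$ refers to the relaxation with real $x_a\ge0$.

**Definition 1** The *gaps* of $E$ are $\Delta^{CSP}(E)=z^{CSP}(E)-z^{CSP}_{LP}(E)$ and $\Delta^{SSP}(E)=z^{SSP}_{LP}(E)-z^{SSP}(E)$. The instance has the *integer round-up property* (IRUP) if $\Delta^{CSP}(E)<1$, and the *integer round-down property* (IRDP) if $\Delta^{SSP}(E)<1$.

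We normalize a divisible instance so that $L=1$, and identify it with a multiset of unit fractions. The total size of a multiset $A$ is denoted by $w(A)$. The items of size $1/q$ form *type* $q$. Their number is $b_q$ and their total size is $w_q=b_q/q$. Both relaxations have the value $w(E)$, see Martinovic (2022, Lemma 1). For $q\ge2$, let $t(q)$ be the least prime factor of $q$.

**Definition 2** A divisible instance is

- *exact-free* if no subset of its items has total size 1,
- *reduced* if all its types satisfy $q\ge2$ and $b_q<t(q)$,
- *irreducible* if it has no item of size 1, and no two or more of its items add up to a unit fraction.

Apart from the exclusion of items of size 1, the last notion is Martinovic's. Irreducible instances are exact-free and reduced.

The following is known about the gaps.

- For general instances, recent preprints report unbounded gaps for the CSP (OpenAI 2026) and also for the SSP (arXiv:2612.24601).
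- In the divisible case, the upper bounds went from 2 (Marcotte 1983) to $7/5$ (Rietz 2003) for the CSP, and from 2 to $3/2$ for the SSP (Martinovic and Scheithauer 2016, 2017). Martinovic (2022) gives $4/3$ for both.
- The best lower bounds in the divisible case are $137/132$ for the CSP, see Scheithauer (2018), and $22/21$ for the SSP. The latter is conjectured to be optimal (Martinovic and Scheithauer 2018). Both come from instances of total size about 2.

The argument for $4/3$ adds the small items greedily, and so may lose one item size per bin. An irreducible instance of total size $K$ can have all its denominators of order at most $K\ln K$. This way of counting therefore cannot bound the excess of the gap over 1 by less than order $1/\ln K$.

The question for a *single* bin has been studied in number theory. Erdős and Graham (1980) showed that unit fractions of total size $K$ have a subset sum in $[1-O(K^{-2}),1]$, and asked whether the error can be lowered to $e^{-cK}$. The best bound known to us is $\exp(-c\sqrt{K\ln K})$, due to Korsky (2026). Applying such a result to one bin after another gives only a constant bound on the total loss, because the last bins must be filled from a small remainder.

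Put
$$\eta(K)=\exp\big(-10^{-8}\sqrt K\,\ln K\big).$$
Our contributions are as follows.

- Every sufficiently large reduced instance contains a light subset whose subset sums are extremely dense in some interval (→ Sects. 3 and 4).
- An exact-free instance of sufficiently large total size $K$ can be partitioned into any prescribed loads of at least $3/4$ that sum to $K$, with total error at most $\eta(K)^2$. Both its gaps are below $1+\eta(K)$. The same theorem improves the exponent in Korsky's bound by a factor of order $\sqrt{\ln K}$ (→ Sect. 5).
- There are arbitrarily large irreducible instances with gap at least $1+\exp(-CK\ln K)$. For general divisible instances, deciding IRUP or IRDP is NP-complete already for $K=2$ (→ Sect. 6).

The merging of items is taken from Martinovic (2022) and is also used by Korsky. From Korsky we take random subsums with uniformly distributed multiplicities, the counting of divisors without small prime factors, and the link between large Fourier coefficients and divisibility, which goes back to Croot (2003). Two steps are new. We count the troublesome frequencies instead of bounding all of them by the worst case (Lemma 5), and this gives the better exponent. We also obtain a whole interval of approximable values from a light reserve, which lets us adjust all bins to the same precision.

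## 3 Reduction strategies

**Reduction 1** *Deleting items of total size exactly 1 from a divisible instance decreases neither gap.*

*Proof* The LP value drops by 1, and every solution of the remaining instance extends by one exactly filled bin. □

**Reduction 2** *For every exact-free instance $E$ there is a reduced instance $E'$ of the same total size such that each partition of $E'$ induces a partition of $E$ with the same loads.*

*Proof* While $b_q\ge t(q)$ for some $q$, merge $t(q)$ items of type $q$ into one item of type $q/t(q)$. The process terminates, and it never produces an item of size 1. □

Subsets of reduced instances are reduced, and each of their types has $w_q<1$. We will reduce the packing problem to finding subsets of the following kind.

**Definition 3** A multiset $R$ is an *$(\varepsilon,Q)$-tuning set* if $w(R)\le1/100$ and there is a closed interval of length $1/Q$ each of whose points lies within $\varepsilon$ of a subset sum of $R$.

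**Theorem 1** *Let $c_0=10^{-7}$ and $\varepsilon(K)=\exp(-c_0\sqrt K\ln K)$. If $K$ is sufficiently large, every reduced multiset $A$ with $w(A)\ge K$ and all denominators at most $Q$ contains an $(\varepsilon(K),Q)$-tuning set.*

The proof takes up the rest of this section and Sect. 4. Throughout it, $K$ exceeds a suitable absolute constant, and we write
$$\varepsilon=\varepsilon(K),\qquad \ell=\ln K,\qquad D=\sqrt K,\qquad T=\varepsilon^{-2}=e^{2c_0D\ell}.$$
If $Q\ge1/\varepsilon$, the empty set is a tuning set, with the interval $[0,1/Q]$. So we assume $Q<1/\varepsilon$. After discarding items, we may also assume $w(A)\le K+1$.

Define the decreasing function
$$y(x)=\frac{K\,\ell^2/10}{4\,(\ell^2/10+x)^2}\qquad(x\ge0).$$

**Reduction 3** *The types $q$ of $A$ satisfying*
$$q\ge K^{9/10},\qquad b_q\ge K^{1/3},\qquad b_q\ge y(\ln q)\tag{1}$$
*have total size at least $2K/3$.*

*Proof* Types violating the first condition contribute at most $K^{9/10}$. Those violating the second contribute at most $K^{1/3}\ln Q=o(K)$. Those violating the third contribute at most
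$$\sum_{q\ge2}\frac{y(\ln q)}q\le\int_0^\infty y(x)\,dx=\frac K4.\qquad\square$$

From now on we use only types satisfying (1). In particular, $Q\ge K^{9/10}$. Such a type is *heavy* if $w_q\ge4/D$, and *light* otherwise. Either the heavy or the light types have total size at least $K/3$.

The next lemma limits how much of the instance can divide a single integer. Its proof is a calculation, given in the Appendix.

**Lemma 1** *Let $u$ be an integer with $1\le|u|\le3T$, and let $\sigma=1/2-1/\ell$.*

(a) *The heavy types dividing $u$ have total size at most $9c_0D$.*

(b) *The sum of $w_q^\sigma$ over all types $q\mid u$ satisfying (1) is at most $K^{11/20}$.*

## 4 The construction of tuning sets

### 4.1 A sufficient condition

Let $\Xi=\{\xi\in\mathbb R:\ Q/100\le|\xi|\le T\}$.

**Lemma 2** *Let $w(R)\le1/100$, let $X$ be a random variable whose values are subset sums of $R$, and put $\varphi(\xi)=\mathbb E\,e^{-2\pi i\xi X}$. If $\int_\Xi|\varphi|\le1/100$, then $R$ is an $(\varepsilon,Q)$-tuning set.*

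*Proof* The Fejér kernel $F(x)=\sin^2(\pi Tx)/(\pi^2Tx^2)$ is nonnegative and has integral 1. We have
$$f(x):=\mathbb E\,F(x-X)=\int_{-T}^T\Big(1-\frac{|\xi|}T\Big)\varphi(\xi)e^{2\pi i\xi x}\,d\xi .$$
Let $g(x)$ be the same integral restricted to $|\xi|\le Q/100$. The function $g$ is real, tends to 0 at infinity, and satisfies $|f-g|\le0.01$.

Since $0\le X\le1$, we have $\int_{-1}^2f\ge\int_{-1}^1F\ge0.9$. Thus $g$ attains a maximum $\gamma\ge0.29$ at some point $x_0$. As $g\ge-0.01$, we also have $\gamma=\sup|g|$.

Bernstein's inequality says that a bounded function with frequencies in $[-\tau,\tau]$ satisfies $\sup|g'|\le2\pi\tau\sup|g|$, see Boas (1954, Chap. 11). For $x\in[x_0,x_0+1/Q]$ it gives
$$f(x)\ge\gamma\Big(1-\frac{2\pi}{100}\Big)-0.01\ge\frac14 .$$
So some value $s$ of $X$ has $F(x-s)\ge1/4$. This forces $|x-s|\le T^{-1/2}=\varepsilon$. □

A *block* $B$ is a nonempty set of items of a single type $q(B)$. Put $r_q(\xi)=\operatorname{dist}(\xi,q\mathbb Z)$. For a family of disjoint blocks in $A$, define
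$$\Psi(\xi)=\frac1K\sum_B\min\big\{1,\ w(B)^2\,r_{q(B)}(\xi)^2\big\}.$$

**Lemma 3** *The multiset $A$ contains an $(\varepsilon,Q)$-tuning set if some family of disjoint blocks satisfies*
$$\int_\Xi e^{-\Psi(\xi)/800}\,d\xi\le\frac1{300}.\tag{2}$$

*Proof* For a block $B$ of $h$ items of type $q$, let $X_B$ be uniform on $\{0,1/q,\dots,h/q\}$. With $\theta=r_q(\xi)/q\in[0,1/2]$, its Fourier transform has modulus
$$|\varphi_B(\xi)|=\frac{|\sin\pi(h+1)\theta|}{(h+1)\sin\pi\theta}.$$
If $(h+1)\theta\ge1$, this is at most $1/2$, because $\sin\pi\theta\ge2\theta$. Otherwise, the product formula for the sine bounds it by
$$\frac{1-(h+1)^2\theta^2}{1-\theta^2}\le1-h^2\theta^2.$$
In both cases, $1-|\varphi_B(\xi)|\ge\frac12\min\{1,w(B)^2r_q(\xi)^2\}$.

Select each block independently with probability $1/(400K)$. Let $R$ be the union of the selected blocks, and let $X$ be the sum of their variables $X_B$, taken independent. Averaging over the selection, we get $\mathbb E\,w(R)\le1/300$ and
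$$\mathbb E|\varphi(\xi)|=\prod_B\Big(1-\frac{1-|\varphi_B(\xi)|}{400K}\Big)\le e^{-\Psi(\xi)/800}.$$
By Markov's inequality, each of the two hypotheses of Lemma 2 fails with probability at most $1/3$. Some selection therefore satisfies both. □

### 4.2 Light types

**Lemma 4** *If the light types have total size at least $K/3$, then some family of disjoint blocks satisfies (2).*

*Proof* Let $\beta=K^{-3/5}$. A light type with $w_q\le\beta$ forms one block. From any other light type, we take as many disjoint blocks of $\lfloor\beta q\rfloor$ items as possible. These blocks have sizes in $[\beta/2,\beta]$ and contain at least half of the items of that type.

Fix $\xi\in\Xi$. Call a light type *resonant* if $r_q(\xi)\le K^{1/3}w_q^{-1/2}$. For such a type, $w_q\ge1/q$ and $Q\ge K^{9/10}$ give
$$r_q(\xi)\le K^{1/3}\sqrt Q<Q/100.$$
A multiple $u$ of $q$ nearest to $\xi$ thus satisfies $1\le|u|\le2T$. Moreover, $w_q\le\min\{1,K^{1/3}/|\xi-u|\}^2$. We write $w_q=w_q^\sigma w_q^{1-\sigma}$ and apply Lemma 1(b) for each $u$. The resonant types then have total size at most
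$$K^{11/20}\sum_{u\in\mathbb Z}\min\Big\{1,\frac{K^{1/3}}{|\xi-u|}\Big\}^{1+2/\ell}\le K^{11/20}\big(2+2K^{1/3}+\ell K^{1/3}\big)=o(K).$$
Hence the blocks of nonresonant types have total size at least $K/8$.

Let $B$ be one of these blocks, of type $q$. If $w_q\le\beta$, then $w(B)r_q(\xi)^2\ge K^{2/3}$. Otherwise, $w_q<4/D$ gives
$$w(B)r_q(\xi)^2\ge\frac\beta2\cdot K^{2/3}\cdot\frac D4=\frac{K^{17/30}}8 .$$
Both bounds exceed $K^{11/20}$, and so does $1/w(B)$. Consequently $\min\{1,w(B)^2r_q(\xi)^2\}\ge K^{11/20}w(B)$, and $\Psi(\xi)\ge K^{11/20}/8$.

The integral in (2) is therefore at most $2T\exp(-K^{11/20}/6400)$, which tends to 0. □

### 4.3 Heavy types

Now suppose that the heavy types have total size $W\ge K/3$. Give them the probability weights $\mu(q)=w_q/W$. Let $\Gamma$ be the power of 4 in $(K^{1/3}/4,K^{1/3}]$, and define
$$\rho(\xi)=\sum_{q\text{ heavy}}\mu(q)\min\Big\{\frac{r_q(\xi)}D,\ \Gamma\Big\}^{1/2}.$$
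The function $\rho$ is even. Each $r_q$ is subadditive, and $x\mapsto\min\{x,\Gamma\}^{1/2}$ is nondecreasing and subadditive. For positive integers $h$, we thus have
$$\rho(\xi+\xi')\le\rho(\xi)+\rho(\xi'),\qquad\rho(h\xi)\le\sqrt h\,\rho(\xi),\qquad\rho(\xi)\le\sqrt{|\xi|/D}.\tag{3}$$

Let $16D<|\xi|\le2T$. There are at most $32D+1$ integers within $16D$ of $\xi$, and Lemma 1(a) applies to each of them. Hence
$$\mu\{q:r_q(\xi)\le16D\}\le\frac{(32D+1)\,9c_0D}{K/3}\le\frac14 .\tag{4}$$
In particular, $\rho(\xi)\ge3$ on $\Xi$.

The blocks constructed below make the integrand in (2) exponentially small in $D\rho(\xi)$. The bound $\rho\ge3$ alone is not enough, since $\ln T$ has order $D\ln K$. The key point is that $\rho$ is rarely small.

**Lemma 5** *For every integer $\lambda$ with $3\le\lambda\le\ell^2$, the set $S_\lambda=\{\xi:|\xi|\le T,\ \rho(\xi)\le\lambda\}$ has Lebesgue measure at most $32D\,(2\lambda+1)^{16c_0D}$.*

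*Proof* Let $Z$ be a maximal subset of $S_\lambda$ whose points have mutual distances greater than $16D$. The measure of $S_\lambda$ is at most $32D|Z|$. We bound $|Z|$ by showing that its elements can serve as the digits of a number system.

Let $v$ be the difference of two distinct points of $Z$. Then $16D<|v|\le2T$ and $\rho(v)\le2\lambda$. Since $64\lambda^2\le\Gamma$, Markov's inequality gives
$$\mu\{q:r_q(v)>64\lambda^2D\}\le\frac{2\lambda}{8\lambda}=\frac14.$$
Together with (4), this shows that
$$16D<r_q(v)\le64\lambda^2D$$
on a set of types of $\mu$-measure at least $1/2$.

Let $h\le K^{1/4}$ be a positive integer. For these types, $h\,r_q(v)\le64\ell^4K^{3/4}\le q/2$, and hence $r_q(hv)=h\,r_q(v)>16hD$. As $16h\le\Gamma$, we obtain
$$\rho(hv)\ge2\sqrt h.\tag{5}$$

Put $H=(2\lambda+1)^2$, and let $J$ be the least integer with $H^J>K^{1/4}$. Consider the sums
$$\sum_{j=0}^{J-1}H^jz_j,\qquad(z_0,\dots,z_{J-1})\in Z^J.$$
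Take two different tuples. Let $v_j$ be their differences, and let $k$ be the largest index with $v_k\ne0$. By (3) and (5),
$$\rho\Big(\sum_{j\le k}H^jv_j\Big)\ge2H^{k/2}-2\lambda\sum_{j<k}H^{j/2}=H^{k/2}+1\ge2 .$$
By the last inequality in (3), the two sums differ by at least $4D$.

All the sums lie in $[-2K^{1/4}T,\,2K^{1/4}T]$, so
$$|Z|^J\le K^{1/4}T/D+1\le T.$$
Finally, $J>\ell/(8\ln(2\lambda+1))$ and $\ln T=2c_0D\ell$ give $\ln|Z|\le16c_0D\ln(2\lambda+1)$. □

**Lemma 6** *If the heavy types have total size at least $K/3$, then some family of disjoint blocks satisfies (2).*

*Proof* For each heavy type $q$ and each integer $i\ge0$ with $4^i\le\Gamma$, form $2^i\lfloor w_qD/4\rfloor$ blocks of $\lceil q/(4^iD)\rceil$ items each. Since $q\ge\Gamma D$, such a block has size between $4^{-i}/D$ and $2\cdot4^{-i}/D$. The blocks of type $q$ have total size at most
$$\frac{w_qD}4\sum_{i\ge0}\frac{2^{1-i}}D=w_q,$$
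so they can be chosen disjoint.

A block with index $i$ contributes $1/K$ to $\Psi(\xi)$ whenever $r_q(\xi)\ge4^iD$. We have $\lfloor w_qD/4\rfloor\ge w_qD/8$, and $\sum_{i\ge0:\,4^i\le x}2^i\ge\sqrt x-1$ for all $x\ge0$. Therefore
$$\Psi(\xi)\ge\frac D{24}\big(\rho(\xi)-1\big).$$

Split $\Xi$ according to the value $\lambda=\lceil\rho(\xi)\rceil\ge3$. On the part belonging to $\lambda$, the integrand in (2) is at most $\exp(-D(\lambda-2)/19200)$. For $\lambda\le\ell^2$, we use Lemma 5 together with
$$\ln(2\lambda+1)\le2(\lambda-2),\qquad\frac1{19200}-32c_0\ge\frac1{25000}.$$
The remaining parts have total measure at most $2T$. The integral is thus at most
$$32D\sum_{\lambda\ge3}e^{-D(\lambda-2)/25000}+2T\,e^{-D(\ell^2-2)/19200},$$
which tends to 0. □

Lemmas 3, 4 and 6 complete the proof of Theorem 1.

## 5 The CSP and the SSP: upper bounds for the gap

We now set aside one tuning set for each bin but the last. This yields our main result.

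**Theorem 2** *There is an absolute constant $K_0$ with the following property. Let $E$ be an exact-free divisible instance with $K=w(E)\ge K_0$, and let $C_1,\dots,C_n\ge3/4$ be real numbers with sum $K$. Then the items of $E$ can be partitioned into $A_1,\dots,A_n$ so that*
$$\sum_{j=1}^n|w(A_j)-C_j|\le\eta(K)^2 .$$

*Proof* By Reduction 2, we may assume that $E$ is reduced. A target $C_j>3/2$ can be split into equal targets in $[3/4,3/2]$, whose bins are united afterwards. So we may also assume $2K/3\le n\le4K/3$. Let $\varepsilon=\varepsilon(K/4)$.

*Step 1: reserves.* List the items by nonincreasing size. Let $A'$ be the shortest initial segment of total size at least $K/2$, and let $A''$ be the rest. Then $w(A'')\ge(K-1)/2$. Let $Q$ be the largest denominator in $A'$. Every type has total size less than 1, so $Q>K/2$. Each item of $A''$ has size at most $1/Q\le1/1000$.

Since $K/2-n/100\ge K/4$, we can apply Theorem 1 repeatedly to obtain disjoint $(\varepsilon,Q)$-tuning sets $R_1,\dots,R_{n-1}\subseteq A'$. Since $n(1/3+1/1000)\le(K-1)/2$, we can choose disjoint sets $F_1,\dots,F_{n-1}\subseteq A''$ greedily, with total sizes in $[1/3,\,1/3+1/1000]$. Put $G_j=R_j\cup F_j$. Then $w(G_j)\le0.35$.

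Let $[x,x+1/Q]$ be the interval belonging to $R_j$. Necessarily $-\varepsilon\le x\le0.01+\varepsilon$. Adding the items of $F_j$ one at a time translates this interval in steps of at most $1/Q$. The translates cover $[x,x+1/3]$. Consequently,
$$\text{every number in }[0.02,\,0.32]\text{ lies within }\varepsilon\text{ of a subset sum of }G_j.\tag{6}$$

*Step 2: the largest items.* A reduced instance has at most one item of size $1/2$ and at most two of size $1/3$. None of them lies in any $G_j$. If present, put the item of size $1/2$ into bin 1 and the items of size $1/3$ into bins 2 and 3. The remaining targets $C_j'$ satisfy $C_1'\ge1/4$ and $C'_j\ge5/12$ for $j\ge2$. All remaining items have size at most $1/4$.

*Step 3: filling the bins.* Let $j<n$, and suppose that each of the bins $1,\dots,j-1$ has been filled to within $\varepsilon$ of its target. Call an item *free* if it is unassigned and lies outside $G_j,\dots,G_{n-1}$. The free items have total size at least
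$$\sum_{i\ge j}C_i'-n\varepsilon-0.35(n-j)\ \ge\ C_j'+\Big(\frac5{12}-0.35\Big)-n\varepsilon\ \ge\ C_j'.$$
Add free items to bin $j$ until the missing load is at most $0.32$. The missing load is then at least $0.07$. By (6), a subset of $G_j$ completes the bin with error at most $\varepsilon$.

Bin $n$ receives all items left at the end, so its error is at most $(n-1)\varepsilon$. The total error is at most $2n\varepsilon\le3K\,\varepsilon(K/4)$, which is at most $\eta(K)^2$ for large $K$. □

We take $K_0$ large enough that also $(K+2)\,\eta(K)\le1$ for all $K\ge K_0$.

**Theorem 3** *Every exact-free divisible instance $E$ with $K=w(E)\ge K_0$, and in particular every irreducible one of that size, satisfies*
$$z^{CSP}(E)\le\lceil K+\eta(K)\rceil,\qquad z^{SSP}(E)\ge\lfloor K-\eta(K)\rfloor .$$
*Both gaps of $E$ are therefore less than $1+\eta(K)$. If $K$ has distance at least $\eta(K)$ from every integer, then $E$ has both IRUP and IRDP.*

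*Proof* Write $\eta=\eta(K)$ and apply Theorem 2 with equal targets $K/n$. For $n=\lceil K+\eta\rceil$, every load is at most $1-\eta/n+\eta^2\le1$. For $n=\lfloor K-\eta\rfloor$, every load is at least $1+\eta/n-\eta^2\ge1$. □

For arbitrary divisible instances, it follows that a gap noticeably above 1 always comes from a small core.

**Corollary 1** *Let $0<\delta\le1/20$, and let $E$ be a divisible instance for which one of the two gaps is at least $1+\delta$. Delete exactly filled bins from $E$ in any way until no more can be formed. The remaining items have total size*
$$O\bigg(\Big(\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big)^2\bigg).$$

*Proof* Let $K$ be the remaining size, and put $x=\ln(1/\delta)$. By Reduction 1 and Theorem 3, either $K<K_0$ or $\sqrt K\ln K\le10^8x$. In the second case, $K\le x$ or $\sqrt K\le10^8x/\ln x$. □

We also obtain the announced bound for the problem of Erdős and Graham.

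**Corollary 2** *Every finite multiset of unit fractions of total size $K\ge K_0$ has a subset sum in $[1-\eta(K),1]$.*

*Proof* We may assume that the multiset is exact-free. Apply Theorem 2 with $C_1=1-\eta(K)/2$ and $C_2=K-C_1$. □

## 6 Total sizes close to an integer

Theorem 3 leaves the rounding properties undecided in a narrow window around each integer. We first show that they do fail there, for any number of bins.

**Theorem 4** *There is an absolute constant $C$ such that, for every $n\ge2$, there are irreducible instances $E^-$ and $E^+$ with $n-1<w(E^-)<n<w(E^+)<n+1$ and*
$$\Delta^{CSP}(E^-)\ge1+e^{-Cn\ln n},\qquad\Delta^{SSP}(E^+)\ge1+e^{-Cn\ln n}.$$

*Proof* Let $P$ be the product of the first $2n$ primes. Then $P-1>4n$, and $\ln P=O(n\ln n)$ by Chebyshev's bounds. Taking $p-1$ items of size $1/p$ for each prime $p\mid P$ would give total size at least $n$. We take these items one at a time until their total size $s$ lies in $[n-3/4,\,n-1/4]$. To them we add $b$ items of size $1/q$, where

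$$
\begin{aligned}
q&=P-1,& b&=q(n-s)-(s-1)=nq+1-Ps&&\text{for the CSP},\\
q&=P+1,& b&=q(n-s)+(s-1)=nq-1-Ps&&\text{for the SSP}.
\end{aligned}
$$

In both cases, $b$ is an integer with $0<b<q$. The total sizes are $n-(s-1)/q$ and $n+(s-1)/q$, respectively. The denominators are pairwise coprime and each exceeds its multiplicity, so both instances are exact-free.

Give an item of size $1/p$ the weight $P/p$, and an item of size $1/q$ the weight 1.

- For the CSP, each size is at least the weight divided by $P$. A feasible bin has load below 1, and hence weight at most $P-1=q$. The total weight is $nq+1$, so at least $n+1$ bins are needed.
- For the SSP, each size is at most the weight divided by $P$. A feasible bin has load above 1, and hence weight at least $P+1=q$. The total weight is $nq-1$, so at most $n-1$ bins can be formed.

Each gap is thus at least $1+(s-1)/q\ge1+1/(4P+4)$. Finally, merge items that add up to a unit fraction for as long as possible. This preserves the total size and exact-freeness, cannot decrease the gap, and ends with an irreducible instance. □

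Without exact-freeness, the total size may itself be an integer, and the rounding properties then become hard to decide. Packing unit fractions was studied algorithmically by Bar-Noy et al. (2007), but we know of no earlier hardness proof. Our first step encodes constraints by prime denominators, as Wojtczak (2018) did for general rational numbers.

**Theorem 5** *For divisible instances with $w(E)=2$, it is NP-complete to decide IRUP, and likewise IRDP, even if all denominators $q$ and quantities $b_q$ are given in unary.*

The encoding refers to the normalized form. The common denominator of all items may be exponentially large.

*Proof* Each property is equivalent to the existence of a subset of total size 1, so both problems are in NP. We reduce from exact cover by 3-sets (Garey and Johnson 1979). Let $S_1,\dots,S_N$ be triples in $\{1,\dots,M\}$, where element $e$ lies in $d_e\ge1$ triples.

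*Step 1: rational numbers.* Let $r_e,s_e,s_e'$ $(1\le e\le M)$ be the first $3M$ primes above $2M(N+1)$. With indices read modulo $M$, define
$$\alpha_i=\sum_{e\in S_i}\frac1{r_e},\qquad\beta_e=\frac1M-\frac1{r_e}+\frac1{s_e}-\frac1{s_{e+1}},\qquad\beta_e'=\frac1M-\frac{d_e-1}{r_e}+\frac1{s'_e}-\frac1{s'_{e+1}}.$$
These numbers lie in $(0,1)$, have polynomially bounded denominators, and add up to 2. The $\alpha_i$ of an exact cover, together with all $\beta_e$, have sum 1.

Conversely, consider a subset with sum 1. The coefficient of each of $1/r_e$, $1/s_e$ and $1/s'_e$ in this sum must be divisible by the corresponding prime. It has absolute value at most $N$, so it vanishes. The subset therefore contains all or none of the $\beta_e$, and all or none of the $\beta'_e$. Since its sum is 1, it contains exactly one of these two families. Passing to the complement if necessary, we may assume it contains the $\beta_e$. The vanishing coefficient of $1/r_e$ then says that $e$ is covered exactly once.

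*Step 2: unit fractions.* Write the numbers from Step 1 as reduced fractions $a_k/g_k$. We need distinct, polynomially bounded primes $p_k\equiv-1\pmod{g_k}$ that exceed every $g_j$. Linnik's theorem states that each coprime residue class modulo $g\ge2$ contains a prime of size $g^{O(1)}$, see Iwaniec and Kowalski (2004, Chap. 18).

Let $Y=\max_jg_j+C'(N+2M)^2$, with a large absolute constant $C'$. For each $k$ in turn, choose a prime $v\in(Y,2Y]$ that divides no earlier $p_j+1$. Let $p_k$ be the least prime congruent to $-1$ modulo $g_kv$. A suitable $v$ exists, because each $p_j+1\le Y^{O(1)}$ has only $O(1)$ prime factors above $Y$. The primes $p_k$ have the required properties and can be found in polynomial time.

Replace each fraction $a/g$, with its prime $p$, by a group of
$$\frac{a(p+1)}g-1\ \text{ items of size }\frac1p\qquad\text{and}\qquad g-a\ \text{ items of size }\frac1{pg}.$$
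This group has total size $a/g$.

Suppose a subset of total size 1 uses $x$ items of the first kind and $x'$ of the second. The prime $p$ divides no denominator outside this group, so $xg+x'=jp$ for an integer $j$ with $0\le j\le a$. It follows that $x'\equiv-j\pmod g$. If $0<j<a$, then $x'\ge g-j>g-a$, which is impossible. Each group is therefore taken entirely or not at all, and Step 1 applies. □

## 7 Conclusions

Among exact-free divisible instances whose total size is within 1 of a large integer $n$, the supremum of the gap is $1+\delta_n$, where
$$\exp(-Cn\ln n)\le\delta_n\le\exp(-c\sqrt n\,\ln n).$$
This holds for the CSP and for the SSP, and also if only irreducible instances are admitted. The upper bound follows from the stronger fact that large instances of this kind can be divided almost perfectly into prescribed loads.

Two questions remain open. First, our threshold $K_0$ is very large. The results say nothing about the small instances that determine the maximum gap, and they do not decide whether $137/132$ and $22/21$ are optimal. Second, the true order of $\ln(1/\delta_n)$ is unknown. An error of $e^{-cK}$ in Theorem 2 would determine it up to a logarithmic factor, and would also answer the question of Erdős and Graham.

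## Appendix: Proof of Lemma 1

Let $q$ satisfy (1). Every prime factor of $q$ is at least $t(q)>b_q\ge K^{1/3}$. Since $\ln|u|\le3c_0D\ell$, the integer $u$ has at most
$$\Omega:=9c_0D$$
prime factors above $K^{1/3}$, counted with multiplicity.

Write $q=t(q)\,d$, so that $w_q<1/d$. Suppose that $d$ has $a\ge1$ prime factors, counted with multiplicity. We claim that
$$d\ge y_a^{\,a},\qquad\text{where}\quad y_a:=y(2a\ell)=\frac K{160\,(a+\ell/20)^2}\le K.\tag{7}$$
This is clear if $d\ge K^a$. Otherwise $q\le d^2<K^{2a}$, so every prime factor of $d$ exceeds $b_q\ge y(\ln q)\ge y_a$. This proves (7).

(a) If $q$ is composite, then $d\ge K^{2/3}$. For $a=1$ this follows from (7), and for $a\ge2$ from the lower bound on the prime factors. Hence $w_q<K^{-2/3}$, and $q$ is light. So every heavy type is prime. At most $\Omega$ heavy types divide $u$, and each has $w_q<1$.

(b) For $q\mid u$, there are at most $\Omega$ choices of $t(q)$. For each $a\ge1$, there are at most $\Omega^a/a!\le(e\Omega/a)^a$ choices of $d$. By (7),
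$$w_q^\sigma\le y_a^{-a\sigma}\le e^a\,y_a^{-a/2}.$$
For fixed $t(q)$ and $a$, the contribution is therefore at most
$$\Big(\frac{e^2\,\Omega}{a\sqrt{y_a}}\Big)^a=\big(9e^2\sqrt{160}\,c_0\big)^a\Big(1+\frac\ell{20a}\Big)^a\le2^{-a}K^{1/20}.$$
The case $d=1$ contributes at most 1. Altogether, the sum is at most $\Omega\,(1+K^{1/20})\le K^{11/20}$. □
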